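\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{rem}{\it Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Min}{\mathop{\rm Min}}
\newenvironment{pf}{\par\noindent{\em Proof}\quad}{\hfill$\Box$\par\medskip}

\title{\Large\bf A Short Convergence Proof for the\\ Generalized Reduced Jacobian Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small
\noindent{\bf Abstract}\quad
El Maghri and Elboulqe recently introduced the generalized reduced Jacobian (GRJ) method for
multicriteria problems with nonlinear constraints, and proved that its accumulation points are
Pareto KKT-stationary. We give a shorter, self-contained proof of this theorem. The GRJ direction
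moves each nonbasic variable towards one of its bounds, at a speed at most proportional to the
distance left. Near a nonstationary point, one fixed steplength therefore passes the line search,
and every criterion drops by a fixed amount. This single estimate shows both that the algorithm is
well defined and that it converges. No limit of multipliers, of directions or of the steplengths
selected by the algorithm is taken.\\[.3cm]
{\bf Keywords}\quad Multicriteria optimization. Reduced Jacobian method. Armijo line search.
Global convergence. Basis property.
}

\section{Introduction}

Descent methods for multicriteria optimization improve all the criteria at each iteration, and
their basic guarantee is that they accumulate only at Pareto stationary points. Under equality
constraints, a classical way to remain feasible is to eliminate some of the variables. This is the
principle of Wolfe's reduced gradient method and of its nonlinear version by Abadie and Carpentier
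\cite{aba}; see \cite{mok,sme} for convergence results. El Maghri and Elboulqe carried it over to
several criteria, first for linear constraints \cite{rjm} and then for nonlinear ones, with the
generalized reduced Jacobian (GRJ) method \cite{grj}. The main result of the latter paper is the
global convergence theorem \cite[Theorem 5.1]{grj}.

\smallskip

The only proof of this theorem known to us is the original one. It follows the pattern used by
Fliege and Svaiter \cite{fli} for steepest descent (see also \cite{ben}). The line search is first
analysed at a single point \cite[Proposition 3.1]{grj}. The multipliers and directions are then
made to converge along a subsequence, and the limits are identified through a characterization of
the solutions of the direction subproblem \cite[Lemmas 4.1 and 5.1(a)]{grj}. An argument by
contradiction, with a further subsequence, keeps the largest steps allowed by the bounds away from
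zero \cite[Lemma 5.1(b)]{grj}. Finally, the Armijo steps are shown to tend to zero, and an iterated
limit in the failed Armijo test contradicts the one-point analysis.

\smallskip

In the present note, all of this is replaced by one local estimate, Proposition \ref{drop}. The
idea of deriving convergence from a locally uniform decrease is due to Polak \cite{pol}, and the use
of the mean value theorem in the Armijo test is standard (see, e.g., \cite{ber}). What makes them
directly applicable to GRJ is that each component of the direction is at most a constant times the
distance to the bound it points to, a mechanism familiar from affine-scaling methods. We need only
two other facts about the direction. Both come from \cite{rjm,grj}, and we prove them again in a
few lines, so that nothing beyond elementary calculus and the implicit function theorem is assumed.
Two conventions left tacit in the original proof are spelled out, one on the implicit function and
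one on the limit basis; a closing example shows that the theorem is false without the latter.

\section{Pareto stationarity}

Consider the problem
$$
\text{(MOP)}\qquad \Min\ F(x)\quad\text{subject to}\quad G(x)=0,\ \ a\le x\le b,
$$
where $F:\R^n\to\R^r$, $G:\R^n\to\R^m$, $m<n$ and $a,b\in\R^n$. As in \cite{grj}, the feasible set
$S$ is closed, and $F$ and $G$ are continuously differentiable around each of its points. Their
Jacobian matrices are written $JF$ and $JG$. Inequalities between vectors, strict or not, hold in
every component. We denote by $e_1,\dots,e_r$ the unit vectors of $\R^r$, and put $e=(1,\dots,1)$.

\begin{defi}\em
A point $x\in S$ is {\em Pareto KKT-stationary} if there are $\lambda\in\R^r_+\setminus\{0\}$,
$u\in\R^m$ and $v,w\in\R^n_+$ such that
\begin{equation}\label{kkt}
JF(x)^T\lambda+JG(x)^Tu=v-w,\qquad v\cdot(x-a)=w\cdot(b-x)=0.
\end{equation}
\end{defi}

\section{GRJ reduction}

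Write $A=JG$. A set $B\subset\{1,\dots,n\}$ of $m$ indices, with complement $N$, is a {\em basis}
for $\bar x\in S$ if the corresponding columns $A_B(\bar x)$ form an invertible matrix. It is a
{\em nondegenerate basis} if, in addition, $a_B<\bar x_B<b_B$. The set $S$ is {\em nondegenerate}
if each of its points has such a basis. The {\em generalized reduced Jacobian} is
$$
U_N(x)=JF_N(x)-JF_B(x)A_B(x)^{-1}A_N(x).
$$

Let $B$ be a basis for $\bar x$. The implicit function theorem provides an open neighbourhood
$V\times W$ of $\bar x=(\bar x_B,\bar x_N)$, with $W$ a ball, on which $A_B$ is invertible and the
zeros of $G$ are exactly the points $(\psi(y),y)$, $y\in W$. Here $\psi:W\to V$ is of class $C^1$
and $J\psi=-A_B^{-1}A_N$. Thus $\widetilde F(y):=F(\psi(y),y)$ is of class $C^1$, and
\begin{equation}\label{chain}
\widetilde F(x_N)=F(x),\qquad J\widetilde F(x_N)=U_N(x)\qquad\text{for } x\in S\cap(V\times W).
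\end{equation}
From a point $x$, the method moves the nonbasic variables along a direction $d_N$ and lets the
basic ones follow the implicit function. Near $\bar x$, its {\em trial points} are therefore
\begin{equation}\label{trial}
x(t)=\big(\psi(x_N+td_N),\,x_N+td_N\big)\qquad
\text{for } x\in S\cap(V\times W),\ \ x_N+td_N\in W.
\end{equation}

\begin{rem}\em
The domain of the implicit function is left unspecified in \cite{grj}, where the convergence proof
uses (\ref{trial}) with $\bar x$ the accumulation point. To be definite, one may take for $x(t)$
the maximal continuous path of zeros of $G$ with $x(0)=x$, $x_N(t)=x_N+td_N$ and $A_B(x(t))$
invertible, and reject the steplengths beyond its end. Two such paths agree on an open and closed
subset of their common interval, so the path is unique and (\ref{trial}) holds. Any other
convention that gives (\ref{trial}) for small $V\times W$ serves equally well below.
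\end{rem}

\section{GRJ direction estimates}

Let $\phi:\R\to\R_+$ vanish exactly at $0$. We assume throughout that $\phi$ is continuous and has
a finite right derivative at $0$. Then $\phi(s)/s$ extends continuously to $[0,+\infty[$, so there
is $L>0$ with
\begin{equation}\label{lin}
\phi(s)\le Ls\qquad\text{for } 0\le s\le\max_i\,(b_i-a_i).
\end{equation}

Let $B$ be a basis for $x\in S$, and let $\Lambda=\{\lambda\in\R^r_+:\ e\cdot\lambda=1\}$. The
direction subproblem is
$$
({\cal P}_x)\qquad \Min_{\lambda\in\Lambda}\ f(\lambda,x):=\frac12\sum_{i\in N}
\Big(\phi(x_i-a_i)\lfloor z_i\rfloor_+^2+\phi(b_i-x_i)\lfloor z_i\rfloor_-^2\Big),
\qquad z:=U_N(x)^T\lambda,
$$
where $\lfloor \alpha\rfloor_\pm=\max(0,\pm\alpha)$. Take any minimizer $\lambda$. For $i\in N$,
put $s_i=x_i-a_i$ if $z_i>0$, and $s_i=b_i-x_i$ otherwise. The {\em GRJ direction} $d_N$ is given by
\begin{equation}\label{dir}
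d_i=-\phi(s_i)z_i\qquad(i\in N).
\end{equation}
When $d_i\ne0$, the number $s_i$ is the distance from $x_i$ to the bound towards which $d_i$
points. In this notation,
\begin{equation}\label{val}
2f(\lambda,x)=\sum_{i\in N}\phi(s_i)z_i^2=-z\cdot d_N.
\end{equation}

The two facts below are \cite[Proposition 4.1(iii)]{grj} and one half of \cite[Lemma 4.1]{grj}.

\begin{lem}\label{lem}\
\begin{enumerate}[(i)]
\item If $\min({\cal P}_x)=0$, then $x$ is Pareto KKT-stationary.
\item $U_N(x)d_N\le-2\min({\cal P}_x)\,e$.
\end{enumerate}
\end{lem}

\begin{pf}
(i) By (\ref{val}), $s_iz_i=0$ for all $i\in N$. With $u=-(A_B(x)^{-1})^TJF_B(x)^T\lambda$, we have
$JF(x)^T\lambda+JG(x)^Tu=(0,z)$. So (\ref{kkt}) holds with $v$ and $w$ the positive and negative
parts of $(0,z)$.\\[.15cm]
(ii) The derivative of $\frac12\lfloor\alpha\rfloor_\pm^2$ is $\pm\lfloor\alpha\rfloor_\pm$, whence
$\nabla_\lambda f(\lambda,x)=-U_N(x)d_N$. Since $\lambda$ minimizes $f(\cdot,x)$ on the segment
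$[\lambda,e_j]\subset\Lambda$, we get from (\ref{val}), for each $j$,
$$
0\le-\big(U_N(x)d_N\big)\cdot(e_j-\lambda)=-\big(U_N(x)d_N\big)_j+z\cdot d_N
=-\big(U_N(x)d_N\big)_j-2f(\lambda,x),
$$
which is the assertion.
\end{pf}

\section{GRJ iteration and its convergence}

\subsection{The algorithm}

The method of \cite{grj} reads as follows.

\begin{center}
\hrule\vspace{0.2cm}
GRJ pseudocode
\vspace{0.2cm}\hrule
\end{center}
{\small
\noindent{\bf Step 0.} Take $x\in S$ and $\beta\in\left]0,1\right[$.\\[.1cm]
{\bf Step 1.} Take a nondegenerate basis $B$ for $x$.\\[.1cm]
{\bf Step 2.} Form $U_N(x)$.\\[.1cm]
{\bf Step 3.} Find a minimizer of $({\cal P}_x)$ and the direction (\ref{dir}).\\[.1cm]
{\bf Step 4.} Stop if $\min({\cal P}_x)=0$.\\[.1cm]
{\bf Step 5.} Take the largest $t\in\{2^{-p}:p\in\N\}$ that passes the test
\begin{equation}\label{test}
x(t)\in S\qquad\text{and}\qquad F(x(t))<F(x)+\beta t\,U_N(x)d_N.
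\end{equation}
{\bf Step 6.} Replace $x$ by $x^+:=x(t)$.\\[.1cm]
{\bf Step 7.} Return to Step 2 if $B$ is still a nondegenerate basis, and to Step 1 if it is not.
\par\vspace{0.2cm}\hrule}

\bigskip

In \cite{grj}, Step 5 also computes the largest step $t_N$ allowed by the nonbasic bounds and asks
that $t\le t_N$. We omit this, since it follows from $x(t)\in S$.

\subsection{Convergence proof}

The whole analysis of the line search is contained in the next statement.

\begin{prop}\label{drop}
Let $B$ be a nondegenerate basis for $\bar x\in S$, with $\min({\cal P}_{\bar x})>0$. There are
$\varepsilon>0$ and a neighbourhood ${\cal N}(\bar x)$ such that, in any iteration performed with
the basis $B$ from a point $x\in S\cap{\cal N}(\bar x)$, Step 5 finds a steplength and
$$
F(x^+)<F(x)-\varepsilon e.
$$
\end{prop}

\begin{pf}
By continuity and the compactness of $\Lambda$, there are $c,M>0$ such that $2f(\lambda,x)\ge c$ and
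$\|U_N(x)^T\lambda\|\le M$ for all $\lambda\in\Lambda$ and all $x\in S$ near $\bar x$. For these $x$,
and whichever minimizer is chosen in Step 3, Lemma \ref{lem}(ii), (\ref{lin}) and (\ref{dir}) give
\begin{equation}\label{two}
U_N(x)d_N\le-c\,e\qquad\text{and}\qquad |d_i|\le LMs_i\quad(i\in N).
\end{equation}
In particular, $\|d_N\|\le LM\|b-a\|$.

Let $(x,t)\to(\bar x,0^+)$ with $x\in S$. As $d_N$ stays bounded, $x_N+td_N\to\bar x_N$. So
(\ref{trial}) applies and $x(t)\to\bar x$. Eventually, then, $G(x(t))=0$ and $a_B<x_B(t)<b_B$. Once
$tLM\le1$, we also have $t|d_i|\le s_i$ by (\ref{two}), so no nonbasic variable crosses its bound.
Hence $x(t)\in S$. Next, by (\ref{chain}) and (\ref{two}),
\begin{align*}
\frac{F(x(t))-F(x)}{t}-\beta U_N(x)d_N
&=(1-\beta)U_N(x)d_N+\int_0^1\big[J\widetilde F(x_N+\sigma td_N)-J\widetilde F(x_N)\big]d_N\,d\sigma\\
&\le-(1-\beta)c\,e+o(1),
\end{align*}
because $J\widetilde F$ is continuous at $\bar x_N$ and $d_N$ is bounded. The last expression is
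eventually negative.

Thus there are ${\cal N}(\bar x)$ and $\tau=2^{-p}$ such that $t=\tau$ passes the test (\ref{test})
at every $x\in S\cap{\cal N}(\bar x)$. Step 5 returns some $t\ge\tau$, and (\ref{test}) and
(\ref{two}) give $F(x^+)<F(x)-\beta\tau c\,e$.
\end{pf}

By Lemma \ref{lem}(i), the algorithm can stop only at a Pareto KKT-stationary point. It remains to
consider an infinite run, with iterates $x^k$ and bases $B_k$. The {\em basis property} is the
following hypothesis, in which $K\subseteq\N$ is any infinite set:
$$
({\cal H})\qquad
\left.\begin{array}{l}
x^k\underset{k\in K}{\longrightarrow}x^*\ \text{not Pareto KKT-stationary},\\[.25cm]
B_k=B\ \text{ for all }k\in K
\end{array}\right\}
\Longrightarrow\ B\text{ is a nondegenerate basis for }x^*.
$$
In \cite{grj}, the conclusion is written $a_B<x^*_B<b_B$, and $B$ is called a basis without mention
of a point. It is used there as a basis for $x^*$, since the proof forms $U_N(x^*)$ and the implicit
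function at $x^*$. Section \ref{ex} shows that this reading is necessary. We can now prove
\cite[Theorem 5.1]{grj}.

\begin{thm}\label{main}
Let $S$ be nondegenerate, and let $\phi$ be continuous and differentiable at $0$ (a finite right
derivative suffices). Every infinite sequence $(x^k)_{k\in\N}$ of GRJ iterates has the following
properties:
\begin{enumerate}[(i)]
\item $x^k\in S$ and $F(x^{k+1})<F(x^k)$ for all $k\in\N$;
\item if $({\cal H})$ holds, then each accumulation point $x^*$ is Pareto KKT-stationary, and
$F(x^k)\to F(x^*)$.
\end{enumerate}
\end{thm}

\begin{pf}
(i) If $x^k\in S$, a nondegenerate basis $B_k$ exists, and $\min({\cal P}_{x^k})>0$ since the
algorithm does not stop. By Proposition \ref{drop} with $x=\bar x=x^k$, the point $x^{k+1}\in S$ is
well defined and $F(x^{k+1})<F(x^k)$. The assertion follows by induction.\\[.15cm]
(ii) Let $x^k\to x^*\in S$ along $K$. The sequence $F(x^k)$ is decreasing and tends to $F(x^*)$
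along $K$, so the whole sequence tends to $F(x^*)$. There are finitely many bases, so we may suppose
that $B_k=B$ on $K$. If $x^*$ were not Pareto KKT-stationary, then $({\cal H})$ and
Lemma \ref{lem}(i) would allow us to apply Proposition \ref{drop} with $\bar x=x^*$. We would get
$F(x^{k+1})<F(x^k)-\varepsilon e$ for all large $k\in K$, which is impossible for a convergent
sequence.
\end{pf}

\section{An example on the basis property}\label{ex}

This section plays no part in the proof. It shows that Theorem \ref{main}(ii) fails if the
conclusion of $({\cal H})$ is reduced to $a_B<x_B^*<b_B$, with $A_B(x^*)$ allowed to be singular.
Consider
$$
\Min\ x_2\quad\text{subject to}\quad x_1-x_2^2=0,\ \ -2\le x_1,x_2\le2.
$$
The feasible set is nondegenerate: take $B=\{1\}$ at the origin and $B=\{2\}$ elsewhere. No point
of $S\cap[0,1]^2$ is stationary, because no bound is active there and the gradients $(0,1)$ and
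$(1,-2x_2)$ are linearly independent.

Start from $(1,1)$ with $B=\{2\}$, so that $\psi(y)=\sqrt y$ for $y>0$. All the iterates satisfy
$0<x_2^k\le1$. Hence Step 7 never changes the basis, and the algorithm never stops. Its accumulation
points exist and lie in the compact set $S\cap[0,1]^2$. They all satisfy $a<x^*<b$, and none of them
is stationary.

\begin{thebibliography}{9}\small

\bibitem{aba} J. Abadie and J. Carpentier, Generalization of the Wolfe reduced gradient method to
the case of nonlinear constraints. In: R. Fletcher (ed.), {\em Optimization}, Academic Press,
London, 1969.

\bibitem{ben} G. C. Bento, O. P. Ferreira and P. R. Oliveira, Unconstrained steepest descent method
for multicriteria optimization on Riemannian manifolds. arXiv:1011.0010 (2010).

\bibitem{ber} D. P. Bertsekas, {\em Nonlinear Programming}, 2nd ed. Athena Scientific, Belmont, 1999.

\bibitem{rjm} M. El Maghri and Y. Elboulqe, Reduced Jacobian method. {\em J. Optim. Theory Appl.}
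179 (2018), 917--943.

\bibitem{grj} M. El Maghri and Y. Elboulqe, Generalized reduced Jacobian method. arXiv:2510.14785
(2025).

\bibitem{fli} J. Fliege and B. F. Svaiter, Steepest descent methods for multicriteria optimization.
{\em Math. Methods Oper. Res.} 51 (2000), 479--494.

\bibitem{mok} H. Mokhtar-Kharroubi, Sur quelques m\'ethodes de gradient r\'eduit sous contraintes
lin\'eaires. {\em RAIRO Anal. Num\'er.} 13 (1979), 167--180.

\bibitem{pol} E. Polak, On the convergence of optimization algorithms. {\em Rev. Fran\c{c}aise
Informat. Recherche Op\'erationnelle} 3, no. R1 (1969), 17--34.

\bibitem{sme} Y. Smeers, A convergence proof of a special version of the generalized reduced
gradient method (GRGS). {\em RAIRO Recherche Op\'erationnelle} 8, no. V3 (1974), 105--114.

\end{thebibliography}

\end{document}
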